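# AN ASYMPTOTIC CHI-SQUARED BOUND FOR RANK REGRESSION UNDER ARBITRARY I.I.D. ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Wilcoxon score statistic assesses a regression submodel without estimating the error density, but its chi-squared calibration has rested on the existence of a well-behaved density. We show that this assumption can be removed, provided the statistic is minimized over the submodel. For a correct submodel omitting $q$ of $p$ covariates, the tail of the minimized statistic exceeds the $\chi^2_q$ tail by at most an absolute constant times $(p^5h)^{1/7}$, where $h$ is the largest leverage. The errors are i.i.d. and otherwise arbitrary: they may be skewed, discrete, or without moments. For fixed $p$ and $h\to0$, the bound is attained, with full Wilcoxon efficiency, at every square-integrable density. The proof uses Gromov's waist inequality for odd maps. Two constructions with $h\to0$ mark the limits of the result. First, it fails if the statistic is evaluated at the regularized rank regression estimator instead of being minimized. Second, it fails for least absolute deviation and for composite quantile regression with a fixed set of quantiles. For these losses, minimizing over any number of coefficients saves at most half a degree of freedom in the worst case.

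**Key words and phrases:** Composite quantile regression, nuisance parameters, rank regression, score statistic, uniform validity, waist inequality.

## 1. Introduction

We study the linear model

$$y_i=a^0+\mathbf x_i^T\beta^0+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $\varepsilon_i$ are independent with common distribution $F$. The $n\times p$ design matrix $X$ is fixed, with centered and linearly independent columns. Write $\mathcal A=\{k:\beta_k^0\ne0\}$, and call a submodel $B\subset\{1,\dots,p\}$ correct if $B\supset\mathcal A$. We wish to test whether $B$ is correct when nothing is known about $F$. Throughout, $q=p-|B|$.

Leng (2010) proposed the regularized rank regression ($R^3$) estimator, and tuned it by a score information criterion (SIC) built on the Wilcoxon score statistic. The attraction of this statistic is that it does not involve $\omega=\int f^2$, where $f$ is the error density. Leng suggested that SIC performs well because the statistic is approximately chi-squared on overfitted models, but returned to an estimate of $\omega$ for inference. We ask how far the density-free approach can be taken. Does the chi-squared calibration require any assumption on $F$?

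Several rank procedures avoid *estimating* a density. They include aligned rank tests (Adichie (1978), and Hettmansperger and McKean (1998)), regression rank score tests (Gutenbrunner, Jurečková, Koenker and Portnoy (1993)), and the tests of Wei, Ying and Lin (1990), who minimized a score statistic over the nuisance coefficients. Their theory nevertheless *assumes* a regular density, because it approximates the score by a linear function of $\beta$. The recent nonasymptotic theory of Tu, Wu, Zhang and Zhou (2026) also assumes a regular density. No such linear approximation holds uniformly in $F$.

Procedures that avoid such assumptions pay in other ways. Projection of a joint confidence region (Dufour (1997), and Chernozhukov, Hansen and Jansson (2009)) uses $p$ degrees of freedom instead of $q$. The permutation tests of Lei and Bickel (2021), Guan (2024), and Wen, Wang and Wang (2025) have finite-sample guarantees under exchangeability, but are not known to attain Wilcoxon efficiency for general designs. Two-step tests in the manner of Berger and Boos (1994) and Chaudhuri and Zivot (2011) recover this efficiency when their first-step level tends to zero. We show that they can then lose all power against local alternatives at an irregular $F$.

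In this paper, we prove that the Wilcoxon score statistic, minimized over a correct submodel, is asymptotically dominated by $\chi^2_q$ uniformly over all $F$. For fixed $p$, the only design condition is that the largest leverage tends to zero. The statistic is of the type introduced by Wei, Ying and Lin (1990). To our knowledge, its uniform validity is new.

The result comes from taking pairwise differences. Since $\varepsilon_1-\varepsilon_2$ is always symmetric, the mean scores of the submodel form a surface that is symmetric about the origin. This surface can be badly curved. However, the waist inequality of Gromov (2003), in the form given for odd maps by Akopyan and Karasev (2020), shows that a Gaussian vector is stochastically at least as close to it as to a linear subspace of the same dimension. The closest statistical results we know are those of Guggenberger, Kleibergen, Mavroeidis and Chen (2012), who obtained reduced degrees of freedom in homoskedastic instrumental variables regression, and Andrews and Mikusheva (2016), who bounded minimum distance statistics in terms of curvature. We need no curvature bound.

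Section 2 defines the statistic and gives its properties. Section 3 treats computation and model selection. Section 4 contains a counterexample for $R^3$, and a lower bound for least absolute deviation (LAD) and composite quantile regression (CQR). Section 5 concludes, and the proofs are in the Supplement.

## 2. The Profile Rank Score Statistic

A double subscript on a data variable denotes a difference, as in $y_{ij}=y_i-y_j$. Jaeckel's (1972) dispersion with Wilcoxon scores is $D(\beta)=n^{-1}\sum_{i<j}|y_{ij}-\mathbf x_{ij}^T\beta|$. With $\partial D$ its subdifferential, define

$$T(\beta)=\min_{G\in\partial D(\beta)}3\,G^T(X^TX)^{-1}G,\qquad T_B=\min\{T(\beta):\beta_k=0\text{ for }k\notin B\}.\tag{2.1}$$

We call $T_B$ the profile rank score statistic. The minimum over subgradients takes care of ties.

It is convenient to standardize. Put

$$z_i=(X^TX)^{-1/2}\mathbf x_i,\qquad \delta=(X^TX)^{1/2}(\beta-\beta^0),\qquad h=\max_i\|z_i\|^2,$$

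so that $h$ is the largest leverage. Let $V$ be the image of $\{\beta:\beta_k=0\text{ for }k\notin B\}$ under $(X^TX)^{1/2}$. The standardized score is

$$S(\delta)=\frac{\sqrt3}{n}\sum_{i<j}z_{ij}\operatorname{sgn}(\varepsilon_{ij}-z_{ij}^T\delta).\tag{2.2}$$

The statistic $T_\lambda$ of Leng (2010) is $\|S\|^2$ evaluated at the $R^3$ estimator $\hat\beta_\lambda$. Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ such that, for every design, every distribution $F$, every correct submodel $B$ with $q\ge1$, and every $t>0$,*

$$P(T_B>t)\le P(\chi_q^2>t)+C(p^5h)^{1/7}.$$

To describe power, let $Q(t)=P(|\varepsilon_1-\varepsilon_2|\le t)$, and let $\Delta_B$ be the Euclidean distance from $X\beta^0$ to the span of the columns in $B$.

**Theorem 2.** *Let $p$ and $B$ be fixed with $q\geq1$, and let $h\to0$. The design and $\beta^0$ may depend on $n$.*

1. *Efficiency: if $F$ is fixed, has a density with $\omega=\int f^2<\infty$, and $\Delta_B\to\Delta<\infty$, then $T_B\to_d\chi_q^2(12\omega^2\Delta^2)$.*
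2. *Consistency: if $F$ is continuous, possibly depending on $n$, and $Q(2\sqrt h\,\Delta_B)/\sqrt h\to\infty$, then $T_B\to_P\infty$. For a fixed continuous $F$, this holds whenever $\Delta_B\to\infty$.*

Write $\chi^2_{q,\alpha}$ for the upper $\alpha$ point of $\chi^2_q$. By Theorem 1 and the case $\Delta=0$ of Theorem 2, for fixed $p$, a correct $B$ and $h\to0$,

$$\sup_F P(T_B>\chi^2_{q,\alpha})\to\alpha,$$

and no smaller critical value is valid. When $\omega<\infty$ and the errors have variance $\sigma^2$, the Pitman efficiency relative to the least squares $F$ test is $12\sigma^2\omega^2$. This is at least $0.864$ (Hodges and Lehmann (1956)).

**Remark 1.** By reparametrization, Theorem 1 applies to any $q$ independent affine restrictions. In particular, the range of $\beta_k$ over $\{\beta:T(\beta)\le\chi^2_{1,\alpha}\}$ covers $\beta^0_k$ with probability at least $1-\alpha-C(p^5h)^{1/7}$. Projection would use $\chi^2_{p,\alpha}$ instead. With $p=8$, as in Leng's simulation, and $\alpha=0.05$, the threshold falls from $15.51$ to $3.84$.

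**Remark 2.** For random covariates independent of the errors, Theorem 1 applies conditionally. For i.i.d. covariates of fixed dimension with a finite, nonsingular covariance matrix, $h\to_P0$. If $h=O(p/n)$, the theorem allows $p=o(n^{1/6})$. We do not claim that these exponents are optimal.

## 3. Computation and Model Selection

Within the submodel, $\partial D$ is constant on each face of the arrangement of hyperplanes $\{y_{ij}=\mathbf x_{ij}^T\beta\}$, and it can only grow on passing to the boundary of a face. The minimum in (2.1) is therefore attained at one of $O(n^{2|B|})$ vertices, and each vertex requires one convex quadratic program. An incomplete search gives only an upper bound on $T_B$. It can justify acceptance, but not rejection.

The profile version of SIC chooses $\hat B$ to minimize $T_B+\ell_n|B|$ over all submodels. Let $\Delta_{\min}$ be the least value of $\Delta_B$ over incorrect submodels.

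**Theorem 3.** *Let $p$ be fixed, $\mathcal A\neq\emptyset$, and $F$ be continuous. The design, $\beta^0$ and $F$ may depend on $n$. If $\ell_n\to\infty$ and $Q(2\sqrt h\,\Delta_{\min})^2/(h\ell_n)\to\infty$, then $P(\hat B=\mathcal A)\to1$.*

Suppose $F$ and $\beta^0$ are fixed and $X^TX/n$ has a positive definite limit. Since $h\ge p/n$, the product $\sqrt h\,\Delta_{\min}$ is bounded away from zero, and the conditions reduce to $\ell_n\to\infty$ and $h\ell_n\to0$. No density is needed.

## 4. Examples and Lower Bounds

### 4.1. Plug-in statistics

The $R^3$ estimator minimizes

$$n^{-1}\|X(\beta-\tilde\beta)\|^2+\lambda\sum_k|\beta_k|/|\tilde\beta_k|,$$

where $\tilde\beta$ minimizes $D$. SIC chooses $\lambda>0$ to minimize $T_\lambda+df_\lambda\log\log n$, where $df_\lambda$ counts the nonzero coefficients. The aligned rank statistic is $T$ evaluated at a minimizer of $D$ over the submodel.

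We also consider the two-step test with first-step level $\gamma<\alpha$. It accepts $B$ if, at some $\beta$ in the submodel, the components of $S$ along $V$ and $V^\perp$ have squared norms at most $\chi^2_{|B|,\gamma}$ and $\chi^2_{q,\alpha-\gamma}$, respectively. Its second threshold approaches $\chi^2_{q,\alpha}$ only if $\gamma\to0$.

Take three groups of sizes $N$, $N$ and $k=\lfloor\sqrt N\rfloor$, and put $n=2N+k$, $\nu=k/n$ and $\theta=\nu^{3/4}$. The groups receive doses $-\theta$, $\theta$ and $1$. The first covariate is the centered dose. The second is centered, constant within groups, and orthogonal to the first. Both are scaled so that $X^TX=nI$. Then $h\asymp n^{-1/2}$, and the submodel $B=\{1\}$ says that the response is linear in dose. Let $f(t)=t^{-3/4}/4$ on $(0,1)$.

**Theorem 4.** *In this example, let $N\to\infty$.*

1. *If $\beta^0=(1,0)^T$, the aligned rank statistic for $B$ tends to infinity in probability.*
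2. *If $\beta^0=(1,0)^T$, then with probability at least $1/2-o(1)$, $T_\lambda>n^{1/9}$ for every $\lambda$ with $\hat\beta_{\lambda2}=0$, and SIC retains the irrelevant covariate.*
3. *If $\beta_2^0=0$, then $T_B\to_d\chi^2_1$. For each $\mu>0$ there is a sequence of alternatives under which $T_B\to_d\chi_1^2(\mu^2)$, while the power of the two-step test tends to zero if $\gamma\to0$.*

The example satisfies Assumptions A1–A3 of Leng (2010), read for a triangular array of fixed designs. It has $\omega=\infty$, so it does not contradict results for a fixed regular density. It does show that those results are not uniform. If $f$ is convolved with a normal density whose variance vanishes fast enough, the law of the sample changes by $o(1)$ in total variation. Theorem 4 therefore persists along smooth densities with finite Fisher information. In contrast, Theorem 3 shows that the profile SIC with $\ell_n=\log\log n$ is consistent in this example.

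### 4.2. LAD and composite quantile regression

Fix $0<\tau_1<\dots<\tau_K<1$, and let $\rho_\tau(r)=r(\tau-1\{r<0\})$. The CQR dispersion of Zou and Yuan (2008) is

$$D_K(\beta)=\min_{b_1,\dots,b_K}\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(y_i-b_k-\mathbf x_i^T\beta).$$

LAD is the case $K=1$, $\tau_1=1/2$. Define $T^K(\beta)$ and $T_B^K$ as in (2.1), replacing $D$ by $D_K$ and the factor $3$ by $\sigma_K^{-2}$, where $\sigma_K^2=\sum_{k,l}\{\min(\tau_k,\tau_l)-\tau_k\tau_l\}$.

For continuous $F$, fixed $p$ and $h\to0$, a correct submodel satisfies $T_B^K\le T^K(\beta^0)\to_d\chi_p^2$. Knight (1998) showed that LAD has nonstandard limits at irregular densities. The next result shows that the trivial $\chi_p^2$ bound can hardly be improved.

**Theorem 5.** *Fix $p$, the quantile levels, and $B$ with $1\le|B|<p$. There is a sequence of designs with $h\to0$, and a sequence of error densities, such that when $B$ is correct,*

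$$\liminf P(T_B^K>t)\ge\tfrac12P(\chi^2_{p-1}>t)+\tfrac12P(\chi^2_p>t)\quad\text{for all }t>0.$$

Thus profiling saves $|B|$ degrees of freedom uniformly for Wilcoxon scores, but at most half of one for LAD or CQR. For example, when one of eight coefficients is tested at nominal level $0.05$, the worst-case asymptotic size is $0.05$ for $T_B$ and exceeds $0.8$ for $T_B^K$.

## 5. Conclusion

With i.i.d. errors and $p^5h\to0$, the profile Wilcoxon score test is asymptotically valid uniformly over all error distributions. For fixed $p$, it loses no Wilcoxon efficiency at any square-integrable density. Neither the $R^3$ plug-in statistic nor profiled CQR with fixed quantiles has this uniform validity. We leave open the sharp growth condition on $p$, and the computation of $T_B$ for large submodels.

## Supplement: Proofs

### S.1. Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in S.1 and S.2. We use three published results.

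**(W)** Let $Z\sim N(0,I_p)$, $1\le q\le p$, and let $\varphi:\mathbb R^p\to\mathbb R^q$ be continuous and odd. Then, for all $u>0$,
$$P\{\operatorname{dist}(Z,\varphi^{-1}(0))>u\}\le P(\chi_q^2>u^2).$$
This is Theorem 4.2 of Akopyan and Karasev (2020), applied to the Gaussian measure.

**(VC)** Let $\mathcal C$ be a class of subsets of a finite set, with Vapnik–Chervonenkis dimension at most $d$, where $d\ge1$. For independent random signs $\sigma_e$ and real numbers $w_e$,
$$E\max_{I\in\mathcal C}\Big(\sum_{e\in I}\sigma_ew_e\Big)^2\le Cd\sum_ew_e^2.$$
This is the chaining bound combined with the uniform covering bound (van der Vaart and Wellner (1996, Corollary 2.2.5 and Theorem 2.6.4)).

**(St)** Suppose a centered random vector $L$ has a Stein kernel $\Psi$, that is, a matrix function with $E\{L\phi(L)\}=E\{\Psi(L)\nabla\phi(L)\}$ for smooth test functions $\phi$. Then $L$ can be coupled with a standard normal $Z$ so that $E\|L-Z\|^2\le E\|\Psi(L)-I\|_{HS}^2$ (Ledoux, Nourdin and Peccati (2015, Proposition 3.1)).

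In the rest of this subsection $F$ is continuous. We have
$$\sum_iz_i=0,\qquad\sum_i\|z_i\|^2=p,\qquad\sum_{i<j}z_{ij}z_{ij}^T=nI,\qquad\|z_{ij}\|\le2\sqrt h.$$
Put $H(t)=\operatorname{sgn}(t)Q(|t|)$. Since $\varepsilon_{12}$ is symmetric,

$$m(\delta):=-ES(\delta)=\frac{\sqrt3}n\sum_{i<j}z_{ij}H(z_{ij}^T\delta).\tag{1}$$

The function $H$ is continuous, odd and nondecreasing. Hence $m$ is continuous, odd, and the gradient of a convex function. Define $R$ by
$$S(\delta)=S(0)-m(\delta)+R(\delta).$$

**Lemma 1.** *For $0<t\le u$, $Q(t)\ge tQ(u)/(5u)$. For all $\delta$,*
$$\delta^Tm(\delta)\ge\|\delta\|\,Q(2\sqrt h\|\delta\|)/(6\sqrt h).$$

*Proof.* The first claim is a weak form of an inequality of Alon and Yuster (1995). Let $\pi_j=P\{jt\le\varepsilon_1<(j+1)t\}$. By the Cauchy–Schwarz inequality,
$$Q(u)\le\sum_{|l|\le u/t+1}\sum_j\pi_j\pi_{j+l}\le(2u/t+3)\sum_j\pi_j^2\le(5u/t)Q(t).$$
For $\delta\neq0$, take $u=2\sqrt h\|\delta\|$, which bounds every $|z_{ij}^T\delta|$. Then
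$$\delta^Tm(\delta)\ge\frac{\sqrt3}n\,\frac{Q(u)}{5u}\sum_{i<j}(z_{ij}^T\delta)^2=\frac{\sqrt3\,\|\delta\|Q(u)}{10\sqrt h},$$
and $\sqrt3/10>1/6$. ∎

**Lemma 2.** *For $0<r\le\infty$, $\ E\sup_{\|\delta\|\le r}\|R(\delta)\|^2\le Cp^2Q(2\sqrt h\,r)$, where $Q(\infty)=1$.*

*Proof.* We use Hoeffding's (1963) device of splitting a U-statistic into sums of independent terms. Divide the pairs $e=(i,j)$, $i<j$, into $n$ classes according to $i+j$ modulo $n$. Pairs in one class $\mathcal M$ are disjoint. So the $\varepsilon_e$, $e\in\mathcal M$, are independent, and $\sum_{e\in\mathcal M}\|z_e\|^2\le2p$.

Let $k_e(\delta)=\operatorname{sgn}(\varepsilon_e-z_e^T\delta)-\operatorname{sgn}(\varepsilon_e)$. For $\|\delta\|\le r$, it vanishes unless $|\varepsilon_e|\le2\sqrt h\,r$. It is also a signed sum of four indicators of homogeneous half-spaces, evaluated at $(\varepsilon_e,z_e)\in\mathbb R^{p+1}$. These half-spaces have VC dimension $p+1$.

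Symmetrize, condition on the errors, and apply (VC) to each coordinate $l$ with weights $z_{e,l}1\{|\varepsilon_e|\le2\sqrt h\,r\}$. This gives
$$E\sup_{\|\delta\|\le r}\Big\|\sum_{e\in\mathcal M}z_e\{k_e(\delta)-Ek_e(\delta)\}\Big\|^2\le C(p+1)\sum_{e\in\mathcal M}\|z_e\|^2Q(2\sqrt h\,r).$$
Since $R$ is $\sqrt3$ times the average of these $n$ sums, Minkowski's inequality completes the proof. ∎

**Lemma 3.** *On an enlarged probability space there is $Z\sim N(0,I_p)$ with $E\|S(0)-Z\|^2\le3ph$.*

*Proof.* Let $U_i=F(\varepsilon_i)$, $\psi_i=\sqrt3(2U_i-1)$ and $L=\sum_iz_i\psi_i$. The variables $\operatorname{sgn}(U_{ij})-2U_{ij}$, $i<j$, are centered and uncorrelated, with variance $1/3$. Hence $E\|S(0)-L\|^2=p/n\le h$.

The uniform variable $\psi_i$ has Stein kernel $(3-\psi_i^2)/2$, with mean $1$ and variance $1/5$. Thus $\Psi(L)=E\{\sum_iz_iz_i^T(3-\psi_i^2)/2\mid L\}$ is a Stein kernel for $L$, and
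$$E\|\Psi(L)-I\|_{HS}^2\le\sum_i\|z_i\|^4/5\le ph/5.$$
Apply (St) and the triangle inequality. ∎

For any $F$, $T(\beta)$ is the least squared norm of a vector
$$\frac{\sqrt3}n\sum_{i<j}z_{ij}g_{ij},\qquad g_{ij}\in\partial|\cdot|(\varepsilon_{ij}-z_{ij}^T\delta).\tag{2}$$

**Lemma 4.** *Almost surely, for all $\delta$, every vector (2) is within $Cp^2/n$ of $S(\delta)$.*

*Proof.* The pairs with $\varepsilon_{ij}=z_{ij}^T\delta$ form a disjoint union of cliques. Suppose they contain a forest with $p+1$ edges. The corresponding differences $\varepsilon_{ij}$ are linearly independent forms in the errors, and the vector they form lies in a subspace of dimension at most $p$ determined by the forest. So a fixed nontrivial linear combination of the errors vanishes, which has probability zero.

There are finitely many forests. Hence, almost surely, at most $p(p+1)/2$ pairs are tied at any $\delta$. Each changes (2) by at most $2\sqrt{3h}/n$, and $h\le1$. ∎

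For fixed $p$, Lemmas 1–4 give, uniformly in $\delta$ and in continuous $F$,

$$T(\beta)^{1/2}\ge\|m(\delta)\|-O_p(1)\ge\frac{Q(2\sqrt h\|\delta\|)}{6\sqrt h}-O_p(1).\tag{3}$$

### S.2. Proof of Theorem 1

Put $\eta=(p^5h)^{1/7}$. We may assume $\eta<1/2$. Since $B$ is correct, $\delta$ ranges over $V$, which has codimension $q$. In Steps 1–3, $F$ is continuous.

*Step 1: localization.* Let $M=(p/\eta)^{1/2}$. Since $ph\le\eta^7$, we have $7M\sqrt h\le7\eta^3<1$. Choose $0<r<\infty$ with $Q(2\sqrt h\,r)=7M\sqrt h$. By Lemma 1,
$$\delta^Tm(\delta)>M\|\delta\|\quad\text{whenever }\|\delta\|\ge r.\tag{4}$$
With $Z$ from Lemma 3, define $d(Z)=\min\{\|Z-m(\delta)\|:\delta\in V,\ \|\delta\|\le r\}$.

*Step 2: the waist inequality.* For $\zeta>0$, put $m_\zeta(\delta)=m(\delta)+\zeta\delta$. This map is odd and is the gradient of a strongly convex function. It is therefore a bijection of $\mathbb R^p$ with an odd, Lipschitz inverse.

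Let $\varphi$ be $m_\zeta^{-1}$ followed by orthogonal projection on $V^\perp\cong\mathbb R^q$. Then $\varphi$ is continuous and odd, with zero set $m_\zeta(V)$. By (W),
$$P\{\operatorname{dist}(Z,m_\zeta(V))>u\}\le P(\chi_q^2>u^2).$$

The closed set $m_\zeta(V)$ contains $0$, so any point of it nearest to $Z$ has norm at most $2\|Z\|$. If $\|Z\|\le M/2$, then (4) shows that such a point equals $m_\zeta(\delta)$ with $\delta\in V$ and $\|\delta\|<r$. In that case,
$$d(Z)\le\operatorname{dist}(Z,m_\zeta(V))+\zeta r.$$
Also $P(\|Z\|>M/2)\le4p/M^2=4\eta$. Letting $\zeta\downarrow0$ yields
$$P\{d(Z)>u\}\le P(\chi_q^2>u^2)+4\eta,\qquad u>0.\tag{5}$$

*Step 3: the remainder.* Since $S(\delta)$ is one of the vectors (2), we have $T_B^{1/2}\le d(Z)+W$, where
$$W=\|S(0)-Z\|+\sup_{\|\delta\|\le r}\|R(\delta)\|.$$
Lemmas 2 and 3 give $EW^2\le C(ph+p^2M\sqrt h)\le C\eta^3$. Hence $P(W>\eta)\le C\eta$. With $\chi_q=(\chi^2_q)^{1/2}$, (5) now gives
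$$P(T_B>t)\le P(\chi_q>\sqrt t-\eta)+C\eta.$$
The density of $\chi_q$ is bounded uniformly in $q$, by Stirling's formula at its mode $\sqrt{q-1}$. This proves the theorem for continuous $F$.

*Step 4: arbitrary $F$.* Regard $T_B$ as a function of $\varepsilon\in\mathbb R^n$. For an array $g=(g_{ij})$ with entries in $[-1,1]$, let $E_g$ be the set of $\varepsilon$ for which the inclusions in (2) hold at some $\delta\in V$. They require $\varepsilon_{ij}-z_{ij}^T\delta$ to be nonnegative, nonpositive or zero, according as $g_{ij}=1$, $g_{ij}=-1$ or $|g_{ij}|<1$. So $E_g$ is a projection of a polyhedral cone and is closed, and only finitely many distinct sets $E_g$ occur.

The set $\{T_B\le t\}$ is a union of such sets, so $\{T_B>t\}$ is open. Let $U$ have i.i.d. uniform coordinates, independent of $\varepsilon$. By Fatou's lemma,
$$P\{T_B(\varepsilon)>t\}\le\liminf_{j\to\infty}P\{T_B(\varepsilon+U/j)>t\}.$$
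The coordinates of $\varepsilon+U/j$ are i.i.d. and continuous, and the bound already proved does not depend on their law. ∎

### S.3. Proofs of Theorems 2 and 3

*Theorem 2, part 1.* As $f\in L^2$, the density of $\varepsilon_{12}$ is continuous and equals $\omega$ at zero. Thus $H(t)=2\omega t+o(t)$. By (1) and Lemmas 2–4, uniformly on bounded sets of $\delta$,
$$T(\beta)^{1/2}=\|Z-\sqrt{12}\,\omega\delta\|+o_p(1).\tag{6}$$

Here $\delta$ ranges over $b+V$, with $b\perp V$ and $\|b\|=\Delta_B$. Taking $\delta=b$ shows that $T_B=O_p(1)$. For $\|\delta\|\ge r$, the first term on the right of (3) is at least $2\omega r/3-o(1)$. Hence the minimizers of $T$ over $b+V$ are $O_p(1)$.

The minimizer of $\|Z-\sqrt{12}\,\omega\delta\|$ over $b+V$ is also $O_p(1)$. So (6) gives
$$T_B^{1/2}=\|P_{V^\perp}Z-\sqrt{12}\,\omega b\|+o_p(1),$$
as required.

*Theorem 2, part 2.* On the submodel $\|\delta\|\ge\Delta_B$, so (3) applies. For fixed $F$, Lemma 1 gives $Q(t)\ge\min(t,1)Q(1)/5$, and $Q(1)>0$. This gives the last assertion. ∎

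*Theorem 3.* We have $T_{\mathcal A}\le\|S(0)\|^2=O_p(1)$. The criterion at any $B\supsetneq\mathcal A$ exceeds that at $\mathcal A$ by at least $\ell_n-T_{\mathcal A}$, which tends to infinity in probability. For incorrect $B$, (3) gives $T_B/\ell_n\to_P\infty$, whereas the criterion at $\mathcal A$ is at most $p\ell_n+O_p(1)$. There are finitely many submodels. ∎

### S.4. Proof of Theorem 4

Each error is the fourth power of a uniform variable. By scaling, $Q(t)\sim\kappa\sqrt t$ as $t\downarrow0$, where $\kappa$ is the area of $\{(a,b)\in[0,\infty)^2:|a^4-b^4|\le1\}$. This area is finite because the section at $a$ has length $O(a^{-3})$. Put $\Lambda(\xi)=\sqrt3\,\kappa\operatorname{sgn}(\xi)|\xi|^{1/2}$.

*Coordinates.* Label the groups $-$, $+$ and $0$, with indicator vectors $1_-$, $1_+$ and $1_0$. After a rotation, we may take the $z_i$ to be the rows of the matrix with columns
$$(1_+-1_-)/\sqrt{2N}\qquad\text{and}\qquad(1_0-\nu\mathbf 1)/\sqrt{k(1-\nu)}.$$
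Let $d_-,d_+,d_0$ be the group values of $X(\beta-\beta^0)$, and put
$$w=d_+-d_-,\qquad v=d_0-(d_++d_-)/2,\qquad \xi=kv.$$
Then $\delta=(w\sqrt{N/2},\,v\sqrt{k(1-\nu)})^T$. With $c_n=\sqrt{3(1-\nu)}/2$, formula (1) becomes
$$\begin{aligned}m_1&=c_n\sqrt n\,\big[(1-\nu)H(w)+\nu\{H(v+w/2)-H(v-w/2)\}\big],\\ m_2&=c_n\sqrt k\,\big[H(v+w/2)+H(v-w/2)\big].\end{aligned}$$

Because $H$ is nondecreasing, the two terms of $m_1$ cannot have opposite signs. So $|m_1|\ge c\sqrt n\,Q(|w|)$. Also, $m_2$ is nondecreasing in $\xi$, and it converges locally uniformly to $\Lambda(\xi)$ when $kw\to0$.

*The score on the submodel.* The submodel is the line $w=2\theta(\xi-\xi_0)/k$, where $\xi_0$ is a nonzero multiple of $\beta_2^0$. Its direction $V$ is spanned by $(\nu^{1/4},1)^T$. We choose $\beta_2^0$ so that $\xi_0$ does not depend on $n$.

Fix $\zeta>0$. At points of the line with $|\xi-\xi_0|\ge\zeta$, for large $n$,
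$$|m_1|\ge c\sqrt\zeta\,\nu^{-1/8}\asymp n^{1/16}.$$
By (3),
$$P\{T(\beta)>n^{1/9}\text{ at every point of the line with }|\xi-\xi_0|\ge\zeta\}\to1.\tag{7}$$

At points of the line with $\xi$ bounded, $\sqrt h\|\delta\|=O(1/k)$ and $m_1=O(\nu^{-1/8})$. Lemmas 2 and 3 give, uniformly there,
$$S_1=Z_1-m_1+o_p(1),\qquad S_2=Z_2-\Lambda(\xi)+o_p(1).\tag{8}$$
In particular, the component of $S$ along $V$ is $Z_2-\Lambda(\xi)+o_p(1)$.

*Part 1.* Here $\xi_0=0$. At a restricted minimizer of $D$, with coordinate $\hat\xi$, some vector (2) is orthogonal to $V$. By Lemma 4 and (8),
$$\limsup P(|\hat\xi|\le\zeta)\le P\{|Z_2|\le\Lambda(\zeta)\}.$$
Combine this with (7), and let $\zeta\downarrow0$.

*Part 2.* Tildes denote the coordinates of $\tilde\beta$. Since $T(\tilde\beta)=0$, (3) gives $Q(2\sqrt h\|\tilde\delta\|)=O_p(\sqrt h)$. Applying Lemma 2 with $Q(2\sqrt h\,r)=h^{1/4}$ shows that $R(\tilde\delta)=o_p(1)$. Hence $m(\tilde\delta)=Z+o_p(1)$. The first coordinate gives $\tilde w=O_p(1/n)$. The second then gives $\tilde\xi=\Lambda^{-1}(Z_2)+o_p(1)$.

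Because $X^TX=nI$, the point $(\tilde\beta_1,0)^T$ corresponds to the orthogonal projection of $\tilde\delta$ on $V$. Its coordinate is
$$\xi^*=\frac{\tilde\xi+\nu^{-1/4}k\tilde w/2}{1+\sqrt\nu}=\Lambda^{-1}(Z_2)+o_p(1).$$

For this design $R^3$ is soft thresholding, so $\hat\beta_{\lambda1}$ lies between $0$ and $\tilde\beta_1$. The coordinate $\xi$ of the point $\beta=0$ tends to $-\infty$. Thus, for large $n$, the event $\xi^*\le-\zeta$ forces $\xi\le-\zeta$ at every $\hat\beta_\lambda$ with $\hat\beta_{\lambda2}=0$. This event has limiting probability $P\{Z_2\le-\Lambda(\zeta)\}$, which tends to $1/2$ as $\zeta\downarrow0$. The claim about $T_\lambda$ follows from (7).

For all small $\lambda>0$, the value of $S$ at $\hat\beta_\lambda$ is one of the vectors (2) at $\tilde\beta$. So is $0$, and Lemma 4 gives $T_\lambda=o(1)$. SIC is then at most $2\log\log n+o(1)$, which is less than $n^{1/9}$ for large $n$. This proves the claim about SIC.

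*Part 3.* Take $\xi_0=\Lambda^{-1}(\mu)$, with $\mu=0$ under the null hypothesis. On the segment $|\xi-\xi_0|\le\zeta$, the function $m_1$ is continuous, and its endpoint values tend to $-\infty$ and $+\infty$. So, with probability tending to one, $m_1=Z_1$ at some point of the segment. At that point, (8) gives
$$S=(0,\,Z_2-\Lambda(\xi))^T+o_p(1).$$

This bounds $T_B$ from above, while (7), Lemma 4 and the second relation in (8) bound it from below. Letting $\zeta\downarrow0$ gives $T_B^{1/2}=|Z_2-\mu|+o_p(1)$.

At the same point, the component of $S$ along $V$ is $O_p(1)$, and that along $V^\perp$ is $o_p(1)$. If $\gamma\to0$, the first threshold of the two-step test diverges. That test therefore accepts with probability tending to one. ∎

### S.5. Proof of Theorem 5

By equivariance, take $a^0=0$, $\beta^0=0$ and $B=\{1,\dots,s\}$. Constants may now depend on $p$ and the $\tau_k$.

*The design.* For $j\to\infty$, let $N=2^qsj^4$, $L=2^qsj$ and $n=2N+L$. Let $u\in\mathbb R^s$ denote the first $s$ covariates and $v$ the next one, and let $e_l$ denote coordinate vectors. There are three groups:

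- $N$ observations with $u=0$ and $v=-1$;
- $N$ observations with $v=1$, divided equally among $u=\pm e_1,\dots,\pm e_s$;
- $L$ observations with $v=0$, divided equally among $u=\pm n^2e_1,\dots,\pm n^2e_s$.

For each value of $(u,v)$, the other $q-1$ covariates take all values in $\{-1,1\}^{q-1}$ equally often. The columns are centered and orthogonal, and $h=O(1/L)$.

*The density.* Put $a_n=n^{-1/4}$ and $c_k=3kn^3$. Define
$$J(t)=\begin{cases}-1,&t\le-1,\\ t,&-1\le t\le0,\\ 2t,&0\le t\le1,\\ 2,&t\ge1.\end{cases}$$
For large $n$, there is an absolutely continuous $F$ supported on $[0,(3K+2)n^3]$ such that
$$F(c_k+t)=\tau_k+a_nJ(t)\qquad\text{for }|t|\le n^3,\ k=1,\dots,K.$$
We use the inequality
$$\{J(t+x)+J(t-x)\}/2\ge J(t)\qquad\text{for }t\le1/4\text{ and all }x.\tag{9}$$
If $t+|x|\le1$, it follows from the convexity of $J$ on $(-\infty,1]$. Otherwise the left side is at least $1/2$, and $J(t)\le1/2$.

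*The score.* Fix $\beta$ in the submodel, put $d_i=\mathbf x_i^T\beta$, and let $b_1,\dots,b_K$ be minimizing intercepts. Up to sign, each standardized subgradient of $D_K$ has the form
$$S^K=\sigma_K^{-1}\sum_iz_i\sum_kg_{ik},\qquad g_{ik}\in\partial\rho_{\tau_k}(\varepsilon_i-b_k-d_i),\qquad\sum_ig_{ik}=0.$$
As in Lemma 4, almost surely $g_{ik}=\tau_k-1\{\varepsilon_i\le b_k+d_i\}$ for all but at most $s+1$ indices $i$, for each $k$. Symmetrization and (VC) therefore give, uniformly in $\beta$,
$$\sum_i\{F(b_k+d_i)-\tau_k\}=O_p(\sqrt n),\qquad S^K=-m^K+O_p(1),\tag{10}$$
where $m^K=\sigma_K^{-1}\sum_iz_i\sum_k\{F(b_k+d_i)-\tau_k\}$. We consider three ranges of $\|\beta\|_\infty$.

*Large $\beta$.* Suppose $\|\beta\|_\infty>n^3/2$. Pairing opposite points of the third group gives $D_K(\beta)\ge cLn^2\|\beta\|_\infty$, whereas $D_K(0)\le Cn^4$. Also $\|X\beta\|\le C\sqrt L\,n^2\|\beta\|_\infty$. Every subgradient satisfies $G^T\beta\ge D_K(\beta)-D_K(0)$. By the Cauchy–Schwarz inequality, $T^K(\beta)\ge cL\to\infty$.

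*The intercepts.* From now on, $\|\beta\|_\infty\le n^3/2$. Put $t_k=b_k-c_k$ and
$$\bar J(t)=(2s)^{-1}\sum_{l\le s}\{J(t+\beta_l)+J(t-\beta_l)\}.$$
The sum $\sum_i\{F(c_k+t+d_i)-\tau_k\}$ is nondecreasing in $t$. For $|t|\le1$, it equals $Na_n\{J(t)+\bar J(t)\}+O(L)$.

Now $J+\bar J\le-1/2$ at $t=-1$, and $J+\bar J\ge1$ at $t=1/4$ by (9). Since $Na_n\asymp n^{3/4}$, (10) implies that, with probability tending to one, $-1<t_k<1/4$ for all $k$ and $\beta$. It also implies that $J(t_k)+\bar J(t_k)=o_p(1)$ uniformly. On this event, the coordinate of $m^K$ corresponding to $v$ is
$$\mu(\beta)=\sigma_K^{-1}a_n\sqrt{N/2}\,\sum_k\{\bar J(t_k)-J(t_k)\}\ge0,\tag{11}$$
again by (9).

*Intermediate $\beta$.* Suppose $2<\|\beta\|_\infty\le n^3/2$. For a largest coefficient $\beta_l$, the left side of (9) with $t=t_k$ and $x=\beta_l$ equals $1/2$. Hence
$$\bar J(t_k)-J(t_k)\ge\{1/2-J(t_k)\}/s.$$
Moreover, $2J(t_k)\le J(t_k)+\bar J(t_k)=o_p(1)$. Thus $\mu(\beta)\ge cn^{1/4}$ throughout this range, with probability tending to one. By (10), $T^K(\beta)\to_P\infty$ uniformly there.

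*Small $\beta$.* Suppose $\|\beta\|_\infty\le2$. Every $b_k+d_i$ is then within $n^3$ of $c_k$, so $|F(b_k+d_i)-\tau_k|\le2a_n$. The first $s$ coordinates of $m^K$ are therefore $O(a_n\sqrt L)=o(1)$. The last $q-1$ vanish by balance.

The difference $1\{\varepsilon_i\le b_k+d_i\}-1\{\varepsilon_i\le c_k\}$ vanishes unless $|\varepsilon_i-c_k|\le1$, an event of probability $3a_n$. As in Lemma 2, (VC) then yields, uniformly,
$$S^K=Y_n-\mu(\beta)e_{s+1}+o_p(1),\qquad Y_n=\sigma_K^{-1}\sum_iz_i\sum_k(\tau_k-1\{\varepsilon_i\le c_k\}).$$
By Lindeberg's theorem, $Y_n\to_dN(0,I_p)$.

Combining the three ranges with (11),
$$(T_B^K)^{1/2}\ge\Big\{\sum_{l\ne s+1}Y_{n,l}^2+\min(Y_{n,s+1},0)^2\Big\}^{1/2}-o_p(1).$$
The expression in braces converges in law to the equal mixture of $\chi^2_{p-1}$ and $\chi^2_p$. ∎
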